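# Minimax rates for trace-ratio discriminant analysis under an entrywise ℓ₁ constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li and Lei estimated a $d$-dimensional trace-ratio discriminant subspace whose projection matrix has entrywise $\ell_1$ norm at most $R$. With eigengap $\delta$, they bounded the squared Frobenius error by a multiple of $R^2\delta^{-1}\sqrt{\log p/n}$. We show that the minimax risk has exact order

$$\frac{1}{\delta\sqrt n}\Big\{\sqrt{Rd\log p}+\min\big(R,\ d^{3/4}R^{1/2}\big)\sqrt{\log(e+d^{3/2}/R)}\Big\}$$

whenever this quantity is below a small constant. We assume $G$ Gaussian groups of fixed sizes, a total covariance with spectrum bounded above and below, $2\le d<G\le n/2$, $R\ge 2d$, $\delta\le1/6$ and $p\ge n^2$. Under a stronger sample size condition and for $R\ge100d$, the Fantope relaxation has worst-case error $R/(\delta\sqrt n)$ up to a logarithmic factor, so it is polynomially suboptimal beyond $R=d^{3/2}$. In that range, once the relaxation's error bound is small, a refinement by semidefinite programming attains the minimax rate in probability up to a factor $(\log p)^{1/4}$.

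**KEYWORDS** Convex relaxation; Gaussian width; minimax lower bound; spectral sparsification; trace-ratio LDA

## 1. Introduction

Linear discriminant analysis (LDA) replaces $p$ features, observed in $G$ groups, by $d$ linear combinations that separate the groups. Let $\Sigma_b$ and $\Sigma_w$ be the between-group and within-group covariance matrices, and let $\Sigma_t=\Sigma_b+\Sigma_w$. Trace-ratio LDA solves

$$\eta^*=\max\left\{\frac{\mathrm{Tr}(V^T\Sigma_bV)}{\mathrm{Tr}(V^T\Sigma_tV)}:V^TV=I_d\right\}.\tag{1}$$

The value $\eta^*$ is the number at which the $d$ largest eigenvalues of $\Sigma_b-\eta\Sigma_t$ sum to zero, and the corresponding eigenvectors form a maximizer $V_t$ [1]. The parameter of interest is $\Pi_t=V_tV_t^T$.

Li and Lei [2] extended (1) to $p\gg n$ using the Fantope relaxation of [3]. Sparsity enters their error bound only through the assumption $\|\Pi_t\|_{1,1}\le R$. Their Theorem 2.5 gives an estimator satisfying, with high probability,

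$$\|\hat H-\Pi_t\|_F^2\le C\sigma R^2\sqrt{\log p},\qquad \sigma=\frac1{\delta\sqrt n},\tag{2}$$

where $\delta$ is the eigengap. We ask how far (2) can be improved.

The closest results concern principal component analysis (PCA), where two rates are available. The persistence theorem of Lei and Vu [4, Theorem 3], combined with the curvature lemma of [3], gives $\sigma R\sqrt{\log p}$. Vu and Lei [5] found the minimax rate over row-sparse subspaces; see also Cai et al. [6]. The entrywise constraint implies that the row norms of $V_t$ sum to at most $\sqrt{Rd}$, and at that radius their rate is $\sigma\sqrt{Rd(d+\log p)}$. Cai et al. [7] relate structured subspace estimation to metric entropy, with a sparse PCA application of bounded rank. Efficient procedures for sparse eigenvalue problems with general covariance, such as [8–10], are analysed under a bound on the support size. To our knowledge, the minimax rate under the entrywise constraint with growing $d$ has not been determined for either LDA or PCA.

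Ignoring logarithms, the better of the two available rates is $\sigma\min(R,d\sqrt R)$. We prove that the correct rate for (1) is $\sigma\min(R,d^{3/4}\sqrt R)$, and we determine the logarithmic factors exactly, under conditions (C1) and (C2) below. The main step is a structural lemma for projection matrices with small entrywise norm. We also construct an example on which the relaxation has error at least of order $\sigma R$, and give a refinement that removes the resulting polynomial loss. These last two results need larger samples.

Section 2 states the minimax bounds and the example. Section 3 gives the refinement, Section 4 compares the rates, and Section 5 discusses what remains open. Proofs are in the appendix.

### Notations

We observe independent $X_i\sim N(\mu_{y_i},\Sigma_w)$, $i\le n$, with fixed labels. Group $y$ has $n_y\ge1$ observations. Put $\pi_y=n_y/n$, $\mu=\sum_y\pi_y\mu_y$ and $\Sigma_b=\sum_y\pi_y(\mu_y-\mu)(\mu_y-\mu)^T$. Let $\hat\Sigma_b$ be the plug-in estimate and $\hat\Sigma_w$ the unbiased pooled estimate. Set $\hat\Sigma_t=\hat\Sigma_b+\hat\Sigma_w$ and $S_\eta=\hat\Sigma_b-\eta\hat\Sigma_t$.

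For matrices, $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, $\|A\|_{1,1}=\sum_{ij}|A_{ij}|$ and $\|A\|_{\infty,\infty}=\max_{ij}|A_{ij}|$. The Fantope is $\mathcal F^d=\{H:0\preceq H\preceq I_p,\ \mathrm{Tr}H=d\}$. Define

$$\mathcal F_R=\{H\in\mathcal F^d:\|H\|_{1,1}\le R\},\qquad \mathcal V_R=\{U\in\mathbb R^{p\times d}:U^TU=I_d,\ UU^T\in\mathcal F_R\}.$$

The symbol $\Xi$ denotes an array of independent standard normal variables, and $w(T)=\mathbb E\sup_{x\in T}\langle\Xi,x\rangle$ is the Gaussian width of $T$. We write $L=\log p$. Positive constants $c,C$ may change between lines and depend at most on the constant $M$ below.

## 2. Method and theory

Fix $M\ge2$. The parameter space $\Theta$ consists of all group means and within-group covariances such that

- **(S1)** $\lambda_d(\Sigma_b-\eta^*\Sigma_t)-\lambda_{d+1}(\Sigma_b-\eta^*\Sigma_t)\ge\delta$;
- **(S2)** $M^{-1}I\preceq\Sigma_t\preceq MI$;
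- **(S3)** $\|\Pi_t\|_{1,1}\le R$.

Let

$$\psi=\sqrt{RdL}+\min\big(R,d^{3/4}R^{1/2}\big)\sqrt{\log(e+d^{3/2}/R)}.\tag{3}$$

All theorems assume the following conditions.

- **(C1)** $2\le d<G\le n/2$, $R\ge2d$, $0<\delta\le1/6$ and $p\ge n^2$.
- **(C2)** $\sigma\psi\le c_0$ for a sufficiently small constant $c_0$.

Together they imply $n\ge RdL/c_0^2$.

### 2.1. The lower bound

**Theorem 2.1:** *Under (C1) and (C2),*

$$\inf_{\hat\Pi}\sup_\Theta\ \mathbb P\big(\|\hat\Pi-\Pi_t\|_F^2\ge c\,\sigma\psi\big)\ge\tfrac12,$$

*where the infimum is over all matrix-valued estimators.*

**Remark 2.1:** The proof tilts a coordinate subspace by a matrix $B$ whose entries are near the noise level, following the local embedding method of [5]. The projection then contains blocks close to $B$ and $BB^T$, and both must fit in the budget $R$. If $B$ has dense rows with random signs, cancellation makes $\|BB^T\|_{1,1}$ of order $\|B\|_{1,1}^2/d^{3/2}$. The two blocks thus allow $\|B\|_{1,1}$ to reach $\min(R,d^{3/4}\sqrt R)$. The subspaces constructed involve at most $n+d\ll p$ features, so they also meet the qualitative row sparsity assumption of [2].

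### 2.2. The upper bound

Given a compact set $\mathcal H\subset\mathcal F^d$, choose $\hat\eta\in[0,1]$ with

$$\max_{H\in\mathcal H}\langle S_{\hat\eta},H\rangle=0,\tag{4}$$

and take a maximizer as the estimate. Such an $\hat\eta$ exists by continuity, since $S_0\succeq0\succeq S_1$. Write $\hat\Pi$ for the estimate obtained from $\mathcal H=\{UU^T:U\in\mathcal V_R\}$. Its analysis rests on the next lemma.

**Lemma 2.2:** *Let $R\ge2d\ge4$. There is a family $\mathcal N$ of norms on $\mathbb R^d$, with $\log|\mathcal N|\le Cd^2\log R$, such that:*

*(i) the unit ball $K$ of each norm in $\mathcal N$ has Euclidean radius at most 2, and*

$$w(K)\le C\min\big(\sqrt{R/d},\,d^{1/4}\big)\sqrt{\log(e+d^{3/2}/R)};$$

*(ii) for every $U\in\mathcal V_R$, with rows $u_1,\dots,u_p$, some $\nu\in\mathcal N$ satisfies $\sum_i\nu(u_i)\le C\sqrt{Rd}$.*

**Remark 2.2:** The Euclidean norm satisfies (ii), but its unit ball has width of order $d^{1/2}$, which leads to the row-sparse rate. Adapting the norm to $U$ reduces the width to $O(d^{1/4})$. The norm is built from $O(d)$ rows of $U$, selected by spectral sparsification [11,12]. The idea of describing a sparse low-rank matrix through a few of its rows appears, for exact sparsity over finite fields, in Golovnev et al. [13].

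**Theorem 2.3:** *Under (C1) and (C2),*

$$\sup_\Theta\mathbb E\|\hat\Pi-\Pi_t\|_F^2\le C\sigma\psi .$$

*Hence the minimax risk over $\Theta$ lies between two constant multiples of $\sigma\psi$.*

### 2.3. Convex relaxation stage

The choice $\mathcal H=\mathcal F_R$ in (4) gives the estimator $\hat H$ of [2]. Let $\hat\Pi_0$ be the projection onto its $d$ leading eigenvectors.

**Theorem 2.4:** *Assume (C1) and (C2).*

*(a) At every parameter in $\Theta$, with probability at least $1-1/p$,*

$$\max\big\{\|\hat H-\Pi_t\|_F^2,\ \|\hat\Pi_0-\Pi_t\|_F^2\big\}\le C\sigma R\sqrt L.$$

*(b) Suppose also that $R\ge100d$ and $\sigma RL\le c_1$ for a sufficiently small constant $c_1$. Then there is a parameter in $\Theta$ at which, with probability at least $1-1/p$, every solution satisfies*

$$\min\big\{\|\hat H-\Pi_t\|_F^2,\ \|\hat\Pi_0-\Pi_t\|_F^2\big\}\ge c\,\sigma R.$$

**Remark 2.3:** Part (a) adapts the argument of [4] to the ratio criterion. With Theorem 2.1, it shows that the relaxation is optimal up to $\sqrt L$ when $R\le d^{3/2}$. In part (b), high-rank elements of the Fantope force the Lagrange multiplier of the $\ell_1$ constraint to be at least $c/\sqrt n$. That multiplier then biases the leading eigenvectors. High-rank competitors were used to study the sparse PCA relaxation by Krauthgamer et al. [14].

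## 3. Algorithms

The estimator $\hat\Pi$ requires non-convex optimization. For a tractable refinement of $\hat\Pi_0$, we relax the set of bases to

$$\mathcal K=\{U\in\mathbb R^{p\times d}:UU^T\preceq H\text{ for some }H\in\mathcal F_R\}.$$

By the Schur complement, linear optimization over $\mathcal K$ is a semidefinite program (SDP). The set is convex and symmetric, contains $\mathcal V_R$, and is closed under right multiplication by contractions.

Let $\varphi(U)=\langle\hat\Sigma_b,UU^T\rangle/\langle\hat\Sigma_t,UU^T\rangle\in[0,1]$, with $0/0=0$. Algorithm 1 is a Frank–Wolfe iteration [15] whose feasible set is recentred at each step.

**Algorithm 1** (Refinement stage)

1. Let $U$ consist of the $d$ leading orthonormal eigenvectors of $\hat H$.
2. Put $\eta=\varphi(U)$. Let $W$ maximize $\langle S_\eta U,W\rangle$ subject to $W\in2\mathcal K$ and $U^TW=I_d$. If this is infeasible, go to step 5.
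3. Put $B=U+(W-U)/n$ and $U_+=B(B^TB)^{-1/2}$.
4. If $\varphi(U_+)\ge\eta+n^{-2}$, replace $U$ by $U_+$ and go to step 2.
5. Return $\tilde\Pi=UU^T$.

The algorithm solves at most $n^2+1$ SDPs of size polynomial in $p$, which we regard as solved exactly. It does not use $\delta$.

**Theorem 3.1:** *Assume (C1), (C2) and $\sigma R\sqrt L\le c_1$ for a sufficiently small constant $c_1$. Then*

$$\sup_\Theta\mathbb E\min\big\{1,\|\tilde\Pi-\Pi_t\|_F^2\big\}\le C\sigma\tilde\psi,\qquad \tilde\psi=d^{3/2}+\sqrt{RdL}+d^{3/4}R^{1/2}L^{1/4}.$$

**Remark 3.1:** Theorem 2.1 also applies to this truncated loss. We have $\tilde\psi\le CL^{1/4}\psi$ when $R\ge d^{3/2}$, and $\tilde\psi\le C\psi$ when $d\le L$. The proof uses a weak concavity property of the block Rayleigh quotient, of the kind studied in [16].

## 4. Examples

Table 1 evaluates the bounds when $R$ grows as a power of $d$ and $n$ is large enough for the theorems to apply. For $R\ge d^2$, the minimax rate improves on the better of the two earlier PCA rates by a factor $d^{1/4}$.

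**Table 1.** Order of the squared error divided by $\sigma$, with logarithms omitted.

| | General | $R=100d$ | $R=d^{3/2}$ | $R=d^2$ | $R=d^3$ |
|---|---|---|---|---|---|
| Bound (2) | $R^2$ | $d^2$ | $d^3$ | $d^4$ | $d^6$ |
| Row-sparse rate [5] | $d\sqrt R$ | $d^{3/2}$ | $d^{7/4}$ | $d^2$ | $d^{5/2}$ |
| Relaxation, worst case | $R$ | $d$ | $d^{3/2}$ | $d^2$ | $d^3$ |
| Minimax | $\min(R,d^{3/4}\sqrt R)$ | $d$ | $d^{3/2}$ | $d^{7/4}$ | $d^{9/4}$ |

## 5. Discussion

Within the Gaussian model and conditions (C1) and (C2), the factor $R^2\sqrt{\log p}$ in (2) can be replaced by $\psi$, and no estimator achieves a smaller order. The relaxation of [2] is nearly optimal up to $R=d^{3/2}$ and needs a second stage beyond that point. Theorem 2.4(b) makes no claim about the truncated power refinement used in [2].

We do not know whether the exact order $\sigma\psi$ is attainable in polynomial time for all $d$. Algorithm 1 can lose a logarithmic factor, and it needs a sample large enough for the relaxation to provide a good start. Our upper bounds also use Gaussian comparison and fixed group sizes, whereas [2] allows sub-Gaussian data with random labels.

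## Appendix

We use the following known results.

- **(F1)** (Sudakov–Fernique [17].) If two Gaussian processes have the same mean function, and the first has increment variances no larger than those of the second, then its expected supremum is no larger.
- **(F2)** (Gaussian concentration [18].) If $f_1,\dots,f_m\ge0$ are $b$-Lipschitz functions of $\Xi$ with means at most $a$, then $(\mathbb E\max_jf_j^2)^{1/2}\le a+Cb\sqrt{\log 2m}$.
- **(F3)** (Chevet [18].) If $\Xi$ is $n\times p$ and $T$ lies in the Euclidean unit ball, then $\mathbb E\sup_{u\in T}\|\Xi u\|_2\le C(\sqrt n+w(T))$.
- **(F4)** (Fano [19].) If $m\ge8$ distributions have pairwise Kullback–Leibler divergences at most $\frac16\log m$, every test among them errs with probability at least $1/2$ under one of them.
- **(F5)** ([12, Theorem 3].) For positive semidefinite $k\times k$ matrices $B_j$, there are weights $y_j\ge0$, at most $Ck$ of them nonzero, with $\sum B_j\preceq\sum y_jB_j\preceq2\sum B_j$.

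### Two preliminary lemmas

Write $\Pi=\Pi_t$, $V=V_t$ and $g=(G-1)/n$. The expectations of $\hat\Sigma_b$ and $\hat\Sigma_t$ are $\bar\Sigma_b=\Sigma_b+g\Sigma_w$ and $\bar\Sigma_t=\Sigma_t+g\Sigma_w$. Put $\kappa=g(1-\eta^*)\in[0,1]$ and $\bar\eta=(\eta^*+\kappa)/(1+\kappa)$. Direct calculation gives

$$A:=\bar\Sigma_b-\bar\eta\bar\Sigma_t=(\Sigma_b-\eta^*\Sigma_t)/(1+\kappa).$$

Thus $A$ has leading projection $\Pi$ and eigengap at least $\delta/2$, and $\langle A,\Pi\rangle=0$. For $H\in\mathcal F^d$ let $\Delta(H)=d-\langle\Pi,H\rangle$. Expanding in an eigenbasis of $A$ gives the curvature inequality of [3],

$$\|H-\Pi\|_F^2\le2\Delta(H)\le-4\langle A,H\rangle/\delta.\tag{A1}$$

Let $E_b=\hat\Sigma_b-\bar\Sigma_b$, $E_t=\hat\Sigma_t-\bar\Sigma_t$ and $\xi(B)=|\langle E_b,B\rangle|+|\langle E_t,B\rangle|$. For $\eta\in[0,1]$ and any $B$,

$$\big|\langle S_\eta,B\rangle-\langle A,B\rangle-(\bar\eta-\eta)\langle\bar\Sigma_t,B\rangle\big|\le\xi(B).\tag{A2}$$

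**Lemma A.1:** *If $H\in\mathcal F^d$, $\eta\in[0,1]$ and $\langle S_\eta,H\rangle=0$, then*

$$0\le-\langle A,H\rangle\le(\bar\eta-\eta)\langle\bar\Sigma_t,H\rangle+\xi(H).\tag{A3}$$

*If also $\langle S_\eta,\Pi\rangle\le0$, then $-\langle A,H\rangle+d|\eta-\bar\eta|\le C\{\xi(H)+\xi(\Pi)\}$.*

**Proof:** Inequality (A3) follows from (A1) and (A2). Taking $B=\Pi$ in (A2) gives $(\bar\eta-\eta)\langle\bar\Sigma_t,\Pi\rangle\le\xi(\Pi)$, while (A3) gives $(\eta-\bar\eta)\langle\bar\Sigma_t,H\rangle\le\xi(H)$. Both inner products lie in $[d/M,2Md]$. This bounds $d|\eta-\bar\eta|$, and (A3) then bounds $-\langle A,H\rangle$. ∎

**Lemma A.2:** *(i) For fixed unit vectors $u,v$, we have $\mathbb E\xi(uv^T)\le C/\sqrt n$, and $\xi(uv^T)\le C\sqrt{L/n}$ with probability at least $1-p^{-4}$.*

*(ii) Let $T\subset\mathcal K$ be compact, $h$ continuous and $a,b\ge0$. Suppose that*

$$\Phi(t):=\mathbb E\sup_{U\in T}\{t\langle\Xi,U\rangle-h(U)\}\le at+bt^2\quad\text{for all }t\ge0.$$

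*Then for each $E\in\{\pm E_b,\pm E_t\}$,*

$$\mathbb E\sup_{U\in T}\{\langle E,UU^T\rangle-h(U)\}\le C(a/\sqrt n+b/n).$$

**Proof:** By translation invariance assume $\mu=0$, so the data matrix satisfies $\|\mathbb EX\|_{op}\le\sqrt{Mn}$. Each of $\hat\Sigma_b,\hat\Sigma_t$ equals $X^TQX/n$ for a fixed symmetric $Q$ with $\|Q\|_{op}\le2$.

(i) Each of $u^TE_bv$ and $u^TE_tv$ is the sum of a centred normal variable of variance $O(1/n)$ and a centred Gaussian quadratic form. The matrix of that form has operator norm $O(1/n)$ and Frobenius norm $O(n^{-1/2})$. Since $L\le n$, Bernstein's inequality gives the claims.

(ii) Let $X'$ be an independent copy of $X$. Then $Y=Q(X+X')$ is independent of $X-X'$, and

$$\langle X^TQX-X'^TQX',UU^T\rangle=\langle X-X',YUU^T\rangle.$$

By Jensen's inequality and symmetry, it suffices to bound $\mathbb E\sup_U\{n^{-1}\langle X-X',YUU^T\rangle-h(U)\}$. Put $\beta=\sup_{U\in\mathcal K}\|YU\|_{op}$. Elements of $\mathcal K$ are contractions, so

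$$\|Y(UU^T-U'U'^T)\|_F\le\beta\|U-U'\|_F+\|Y(U-U')\|_F.$$

Conditionally on $Y$, (F1) bounds the expectation by

$$\mathbb E\sup_U\big\{Cn^{-1}\big\langle\beta\Xi+(\mathbb EY)^T\Xi'+(Y-\mathbb EY)^T\Xi',\,U\big\rangle-h(U)\big\},$$

where $\Xi'$ is an independent standard normal $n\times d$ matrix. Split this into three suprema, assigning $h/3$ to each. The first matrix is Gaussian given $Y$, the second is Gaussian, and the third is Gaussian given $\Xi'$. Their covariance operators are at most $\beta^2I$, $CnI$ and $C\|\Xi'\|_{op}^2I$. By (F1) the total is at most

$$\tfrac13\mathbb E\big\{\Phi(C\beta/n)+\Phi(C/\sqrt n)+\Phi(C\|\Xi'\|_{op}/n)\big\}.$$

We have $\mathbb E\|\Xi'\|_{op}^2\le Cn$. If $u=Ux$ with $U\in\mathcal K$ and $\|x\|_2=1$, then $uu^T\preceq H$ for some $H\in\mathcal F_R$. Hence $\|u\|_2\le1$, and testing against the sign vector of $u$ gives $\|u\|_1^2\le R$. These vectors have width at most $C\sqrt{RL}$. So (F1)–(F3) give $\mathbb E\beta^2\le C(n+RL)\le Cn$, which completes the proof. ∎

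### Proof of Theorem 2.1

*A family of models.* Let $1\le r\le d/2$. Let $J$ project onto the first $d-r$ coordinates, and let $P$ be a rank-$r$ projection with $PJ=0$. Since $G>d$, we can fix group means with $\Sigma_b=J$. Take $\Sigma_w=I-3\delta P$. Then

$$\Sigma_b-\eta\Sigma_t=(1-\eta)J+3\delta\eta P-\eta I,\qquad \eta^*=\frac{d-r}{2(d-r)+(1-3\delta)r}\in\Big[\frac13,\frac12\Big].\tag{A4}$$

Thus $\Pi_t=J+P$, and (S1) and (S2) hold. The divergence between the samples generated by $P$ and $P'$ is

$$\frac{9n\delta^2}{4(1-3\delta)}\|P-P'\|_F^2\le5\sigma^{-2}\|P-P'\|_F^2.\tag{A5}$$

*Two random designs.* Take $r=\lfloor d/2\rfloor$. In a $(p-d)\times r$ matrix $B$, fix $s$ disjoint sets of $\ell$ entries, called slots. Independently in each slot, set one uniformly chosen entry to $\pm a$ with a random sign. All other entries are zero.

- *Design I.* Put $k=1$, $\ell=\lceil p^{1/4}\rceil$ and $T_0=\sqrt{Rd}$. Each slot lies within a column, different slots use disjoint rows, and each column contains $s/r$ slots.
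- *Design II.* Put $k=\min(r,\lceil R/\sqrt d\rceil)$, $\ell=\lfloor r/k\rfloor$ and $T_0=\min(R,d^{3/4}\sqrt R)$. The slots are the intersections of the first $m=s/k$ rows with $k$ disjoint groups of $\ell$ columns.

In both designs $d\le T_0\le R$. The quantity $T_0\sqrt{\log2\ell}$ has the order of the first term of $\psi$ in Design I and of the second term in Design II.

For a small absolute constant $\alpha$, put $a=\alpha^2\sigma\sqrt{\log2\ell}$. Let $s$ be the largest multiple of $rk$ with $sa\le\alpha T_0$. When $c_0$ is small relative to $\alpha$, (C2) gives $16d^2\le\alpha T_0/a\le n$. Hence $16\le s\le n$ and $sa\ge\alpha T_0/2$, and both designs fit in $p-d$ rows. Write $\epsilon^2=sa^2=\|B\|_F^2$, so that $\epsilon^2\le C\alpha^3$.

We claim that, with probability at least $1/2$,

$$\|B^TB\|_F\le1/(16\sqrt r),\qquad\|BB^T\|_{1,1}\le R/4.\tag{A6}$$

In Design I, $B^TB=(\epsilon^2/r)I$ and $\|BB^T\|_{1,1}=(sa)^2/r\le3\alpha^2R$. In Design II, distinct nonzero rows satisfy $\mathbb E\langle b_i,b_j\rangle^2=ka^4/\ell\le2k^2a^4/r$. Since $m\ge r$ and $k\sqrt r\ge c\min(R,d^{3/2})$,

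$$\mathbb E\|B^TB\|_F^2\le\frac{3\epsilon^4}r,\qquad\mathbb E\|BB^T\|_{1,1}\le\epsilon^2+\frac{\sqrt2(sa)^2}{k\sqrt r}\le C\alpha^2R.$$

Markov's inequality proves the claim.

*Embedding.* For $B$ satisfying (A6), put $D=(I_r-B^TB)^{1/2}$. Let $U_B$ be the $p\times r$ matrix obtained by stacking $d-r$ zero rows, $D$ and $B$, and let $P_B=U_BU_B^T$. Each row of $D$ has $\ell_1$ norm at most $1+\sqrt r\|D-I\|_{op}\le17/16$. Therefore

$$\|J+P_B\|_{1,1}\le d+r\|B^TB\|_F+2\|BD\|_{1,1}+\|BB^T\|_{1,1}\le d+\tfrac{\sqrt r}{16}+3\alpha R+\tfrac R4\le R,$$

so (S3) holds.

For two such matrices, $\|B\|_{op},\|B'\|_{op}\le1/4$. The identity $D(D-D')+(D-D')D'=B'^TB'-B^TB$ then gives $\|D-D'\|_F\le\|B-B'\|_F/3$. Using the two off-diagonal blocks for the lower bound, we obtain

$$\|B-B'\|_F\le\|P_B-P_{B'}\|_F\le3\|B-B'\|_F.$$

*Packing.* The probability that $B$ agrees with a given configuration in at least $7s/8$ slots is at most $(8e)^{s/8}(2\ell)^{-7s/8}\le(2\ell)^{-s/4}$. Greedy selection within (A6) yields $N_0\ge\frac12(2\ell)^{s/4}\ge8$ matrices that differ pairwise in more than $s/8$ slots. Their projections have squared distances between $\epsilon^2/4$ and $36\epsilon^2$.

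By (A5) the divergences are at most $180\alpha^4s\log2\ell\le\frac16\log N_0$. By (F4), every estimator has squared error at least $\epsilon^2/16\ge c\sigma T_0\sqrt{\log2\ell}$ with probability at least $1/2$ at one of these parameters. Taking the better of the two designs proves the theorem. ∎

### Proof of Lemma 2.2

We first bound the width of a truncated image of the $\ell_1$ ball.

**Lemma A.3:** *If $T$ is a linear map on $\mathbb R^N$ with $\|T\|_{op}\le b$, then*

$$w\{Tz:\|z\|_1\le1,\ \|Tz\|_2\le\rho\}\le Cb\sqrt{\log(e+N\rho^2/b^2)}.$$

**Proof:** We may assume $b=1$ and $\rho\le1$. Let $k=\min(N,\lceil\rho^{-2}\rceil)$ and write $z=z'+z''$, where $z'$ keeps the $k$ entries of largest magnitude. If $k=N$ then $z''=0$. Otherwise $\|z''\|_\infty\le1/k$ and $\|z''\|_1\le1$, so $z''$ is a convex combination of $k$-sparse vectors of Euclidean norm at most $\rho$. In both cases $\|Tz'\|_2\le2\rho$.

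Thus $Tz/(3\rho)$ lies in the convex hull of the unit balls of the $\binom Nk$ subspaces $T\mathbb R^I$, $|I|=k$. By (F2) the width is at most $C\rho\sqrt{k\log(eN/k)}$, which gives the claim. ∎

*The family.* Let $N=\lceil Cd\rceil$ be the bound in (F5) for matrices of size $2d+1$. Take an operator-norm net of $\{F\in\mathbb R^{N\times d}:\|F\|_{op}\le2\}$ with precision $1/(2\sqrt{NR})$ and at most $(1+8\sqrt{NR})^{Nd}$ points. Consider each pair $F_1,F_2$ in the net for which $F_1$ is injective and $F_2$ has least singular value at least $1/2$. Put $\Lambda=(F_1^TF_1)^{1/2}$ and

$$\nu(x)=\max\big\{\|F_1x\|_1,\ \sqrt{d/R}\,\|F_2x\|_1,\ \|\Lambda^{-1}x\|_2\big\}.$$

These norms form $\mathcal N$, and $\log|\mathcal N|\le Cd^2\log R$.

*Part (i).* The radius bound holds because $\|\Lambda\|_{op}\le2$. Put $a=\min(\sqrt{R/d},d^{1/4})$. Let $P_0$ be the spectral projection of $\Lambda$ for $(0,1/a]$, and for $k\ge1$ let $P_k$ be that for $(2^{k-1}/a,2^k/a]$. Every $x\in K$ satisfies $\|P_kx\|_2\le2^k/a$.

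For $k\ge1$, write $P_kx=(P_kF_1^+)(F_1x)$, where $+$ denotes the pseudoinverse. Since $\|P_kF_1^+\|_{op}\le2^{1-k}a$, Lemma A.3 gives

$$\sum_{k\ge1}w(P_kK)\le Ca\sum_{k\ge1}2^{-k}\sqrt{\log(e+16^kN/a^4)}\le Ca\sqrt{\log(e+d/a^4)}.$$

If $a=d^{1/4}$, then $w(P_0K)\le\sqrt d/a=a$. If $a=\sqrt{R/d}$, write $P_0x=(aP_0F_2^+)(F_2x/a)$ and apply Lemma A.3 with $b=2a$ and $\rho=1/a$. In both cases $w(K)\le Ca\sqrt{\log(e+d/a^4)}$. Finally, $d/a^4=\max(1,d^3/R^2)$.

*Part (ii).* Discard the zero rows of $U$ and put $s_j=\sum_i|\langle u_i,u_j\rangle|$, so that $\sum_js_j\le R$. By diagonal dominance, $UU^T\preceq\mathrm{diag}(s_j)$. Hence $\Gamma=\sum_ju_ju_j^T/s_j$ satisfies $R^{-1}I\preceq\Gamma\preceq I$. The Cauchy–Schwarz inequality gives

$$\sum_i\|u_i\|_2\le\sum_i\|\Gamma^{-1/2}u_i\|_2\le\Big(\sum_is_i\Big)^{1/2}\Big(\sum_i\frac{u_i^T\Gamma^{-1}u_i}{s_i}\Big)^{1/2}\le\sqrt{Rd}.\tag{A7}$$

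Apply (F5) to the block-diagonal matrices $(u_ju_j^T/s_j)\oplus u_ju_j^T\oplus s_j$. For the indices with $y_j>0$, let $\tilde F_1$ have rows $\sqrt{y_j/s_j}\,u_j^T$ and let $\tilde F_2$ have rows $\sqrt{y_j}\,u_j^T$. Pad both with zeros to $N$ rows. Then

$$\Gamma\preceq\tilde F_1^T\tilde F_1\preceq2I,\qquad I\preceq\tilde F_2^T\tilde F_2\preceq2I,\qquad\sum_jy_js_j\le2R.$$

By the definition of $s_j$ and Cauchy–Schwarz,

$$\sum_i\|\tilde F_1u_i\|_1=\sum_j\sqrt{y_js_j}\le\sqrt{2NR},\qquad\sum_i\|\tilde F_2u_i\|_1=\sum_j\sqrt{y_j}\,s_j\le\sqrt2R.$$

Let $F_1,F_2$ be the nearest net points. By (A7), this replacement changes each of the last two sums by at most $\sqrt{Rd}/2$. Also $F_1^TF_1\succeq\Gamma/4$ and $F_2^TF_2\succeq I/4$. The pair therefore defines a norm in $\mathcal N$, and (A7) gives $\sum_i\|\Lambda^{-1}u_i\|_2\le2\sqrt{Rd}$. Adding the three contributions proves (ii). ∎

### Proof of Theorem 2.3

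By Lemma 2.2, the sets $\mathcal C_\nu=\{U:\sum_i\nu(u_i)\le C\sqrt{Rd}\}$ cover $\mathcal V_R$. By (F2), applied to the $p$ rows of $\Xi$,

$$w(\mathcal C_\nu)=C\sqrt{Rd}\ \mathbb E\max_i\sup_{x\in K}\langle\Xi_{i*},x\rangle\le C\sqrt{Rd}\,\{w(K)+\sqrt L\}\le C\psi.$$

For $\epsilon>0$ define

$$f_\nu=\sup_{U\in\mathcal C_\nu}\frac{\langle\Xi,U-V\rangle_+}{\max(\epsilon,\|U-V\|_F)},\qquad f=\max_\nu f_\nu.$$

Each $f_\nu$ is 1-Lipschitz with mean at most $C\psi/\epsilon$, so $\mathbb Ef^2\le C(\psi^2/\epsilon^2+d^2\log R)$. For $t,\lambda>0$ and $U\in\mathcal V_R$,

$$t\langle\Xi,U-V\rangle-\lambda\|U-V\|_F^2\le\lambda\epsilon^2+t^2f^2/(4\lambda).$$

Choose $\epsilon^2=t\psi/\lambda$. As $\langle\Xi,V\rangle$ has mean zero, Lemma A.2(ii) applies with $T=\mathcal V_R$, $h(U)=\lambda\|U-V\|_F^2$, $a=C\psi$ and $b=Cd^2(\log R)/\lambda$. Thus

$$Z=\sum_{E\in\{\pm E_b,\pm E_t\}}\ \sup_{U\in\mathcal V_R}\{\langle E,UU^T-\Pi\rangle-h(U)\}\quad\text{satisfies}\quad\mathbb EZ\le C\Big(\frac\psi{\sqrt n}+\frac{d^2\log R}{\lambda n}\Big).$$

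Each of the four suprema is nonnegative. By aligning principal vectors, choose a basis $\hat U$ of $\hat\Pi$ with $\|\hat U-V\|_F\le\|\hat\Pi-\Pi\|_F$. Then $\xi(\hat\Pi-\Pi)\le Z+2\lambda\|\hat\Pi-\Pi\|_F^2$.

Lemma A.1 and (A1) give $\delta\|\hat\Pi-\Pi\|_F^2\le C_1\{\xi(\hat\Pi-\Pi)+\xi(\Pi)\}$. Take $\lambda=\delta/(4C_1)$ and absorb the quadratic term. Since $\mathbb E\xi(\Pi)\le Cd/\sqrt n$ by Lemma A.2(i),

$$\mathbb E\|\hat\Pi-\Pi\|_F^2\le C(\sigma\psi+\sigma^2d^2\log R).$$

Finally $R\le n\le p$, so $d^2\log R\le\psi^2$, and (C2) bounds the second term by the first. ∎

### Proof of Theorem 2.4

(a) Let $\mathcal E$ be the event that every entry of $E_b$ and $E_t$ has magnitude at most $C\sqrt{L/n}$. It has probability at least $1-p^{-2}$. On $\mathcal E$, Lemma A.1 gives

$$-\langle A,\hat H\rangle+d|\hat\eta-\bar\eta|\le CR\sqrt{L/n}.\tag{A8}$$

Now (A1) bounds the error of $\hat H$. Since $\hat\Pi_0$ is a nearest rank-$d$ projection to $\hat H$, we have $\|\hat\Pi_0-\Pi\|_F\le2\|\hat H-\Pi\|_F$, which proves (a). Bounding the Frobenius norm by the nuclear norm also gives

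$$\|\hat\Pi_0-\hat H\|_F\le2\{d-\langle\hat\Pi_0,\hat H\rangle\}\le2\Delta(\hat H)\le C\sigma R\sqrt L.\tag{A9}$$

(b) Put $q_1=\lceil0.9R\rceil$, $q_2=\lceil C_2/\sigma\rceil$ and $\beta=\sqrt{R/q_2}/50$. Here $C_2$ is a large constant, and $c_1$ is chosen afterwards. Then $\beta\le10^{-3}$, and $\beta^2$ has order $\sigma R$.

Choose disjoint coordinate sets $I_1,I_2$ of sizes $q_1,q_2$ outside the first $d$ coordinates. Let $u_i$ equal $q_i^{-1/2}$ on $I_i$ and zero elsewhere. Use model (A4) with $r=1$ and $P=vv^T$, where $v=\sqrt{1-\beta^2}\,u_1+\beta u_2$. It lies in $\Theta$, since

$$\|\Pi\|_{1,1}\le d+(\sqrt{q_1}+\sqrt R/50)^2\le R.$$

Work on the intersection of $\mathcal E$ with the event that all entries of $E_bu_i$ and $E_tu_i$ have magnitude at most $C\sqrt{L/n}$. This has probability at least $1-1/p$. Write $S=S_{\hat\eta}$.

*The multiplier is large.* Since $R>d$, Slater's condition holds. So for some $\lambda\ge0$, $\hat H$ maximizes $\langle S,H\rangle-\lambda\|H\|_{1,1}$ over $\mathcal F^d$. By (4), the maximum is at most zero.

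As $\hat\Sigma_t$ has rank at most $n$, there is a rank-$n$ projection $P'$ with $\hat\Sigma_tP'=\hat\Sigma_bP'=0$, supported on $2n$ coordinates outside the first $d$. The matrix $H'=J+P'/n$ lies in $\mathcal F^d$, and $\|H'\|_{1,1}\le d+2\sqrt n\le3\sqrt n$.

From (A4), $\langle A,J\rangle=\eta^*(1-3\delta)/(1+\kappa)\ge1/12$. Then (A2) and (A8) give $\langle S,H'\rangle=\langle S,J\rangle\ge1/24$. Hence $\lambda\ge1/(72\sqrt n)$.

*The multiplier causes bias.* Suppose that $\|\hat H-\Pi\|_F\le\beta/4$. Let $\Omega=u_1u_2^T-u_2u_1^T$. The curve $e^{t\Omega}\hat He^{-t\Omega}$ stays in $\mathcal F^d$ and has derivative $\dot H=\Omega\hat H-\hat H\Omega$ at zero. Optimality gives

$$\langle S,\dot H\rangle\le\lambda\langle Z,\dot H\rangle,\tag{A10}$$

where $Z_{ij}$ is the sign of $\hat H_{ij}$ when that entry is nonzero, and the sign of $\dot H_{ij}$ otherwise.

Put $x_i=\hat Hu_i$. For every symmetric $Y$,

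$$\langle Y,\dot H\rangle=2u_1^TYx_2-2u_2^TYx_1.\tag{A11}$$

Since $x_ix_i^T\preceq\hat H$, we have $\|x_i\|_1\le\sqrt R\le1.06\sqrt{q_1}$. We now make three estimates.

First, $|u_1^TZx_2|\le\sqrt{q_1R}\le0.05\sqrt{q_1q_2}$.

Second, $\|x_1-u_1\|_2\le2\beta$, so $x_1$ has $\ell_1$ mass at least $(1-2\beta)\sqrt{q_1}$ on $I_1$. It follows that $\|x_1-u_1\|_1\le(0.06+4\beta)\sqrt{q_1}$, and hence $|u_2^TZ(x_1-u_1)|\le0.07\sqrt{q_1q_2}$.

Third, the entries of $\Pi$ on $I_2\times I_1$ all equal $\beta\sqrt{(1-\beta^2)/(q_1q_2)}$. At most a fraction $0.07$ of the corresponding entries of $\hat H$ can be nonpositive. Thus $u_2^TZu_1\ge0.86\sqrt{q_1q_2}$.

Together these give $\langle Z,\dot H\rangle\le-\sqrt{q_1q_2}$.

For the left side of (A10), note that $\bar\Sigma_b-\hat\eta\bar\Sigma_t$ is a linear combination of $I$, $J$ and $vv^T$. The last coefficient has magnitude at most $6\delta$. Both $I$ and $J$ are orthogonal to $\dot H$, and $|v^T\dot Hv|=2|v^T\Omega(\hat H-\Pi)v|\le\beta/2$. By (A11), $\xi(\dot H)\le C\sqrt{RL/n}$. So (A10) implies

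$$c\sqrt{Rq_2/n}\le C\delta\sqrt{R/q_2}+C\sqrt{RL/n}.$$

Dividing, and using $\sigma L\le1$, gives $c\le C/C_2+C/\sqrt{C_2}$, where $c$ and $C$ do not depend on $C_2$. This is false for large $C_2$.

Therefore $\|\hat H-\Pi\|_F>\beta/4$. For small $c_1$ the bound (A9) is at most $\beta/8$, so $\|\hat\Pi_0-\Pi\|_F>\beta/8$ as well. ∎

### Proof of Theorem 3.1

*Noise over $\mathcal K$.* If $UU^T\preceq H\in\mathcal F_R$, then

$$\langle\Xi,U\rangle^2\le d\|\Xi^TU\|_F^2\le d\langle\Xi\Xi^T,H\rangle\le d\big\{d^2+R\|\Xi\Xi^T-dI\|_{\infty,\infty}\big\}.$$

By Bernstein's inequality the last norm has mean at most $C(\sqrt{dL}+L)$. Thus $w(\mathcal K)\le C\tilde\psi$.

Put $\zeta=\sup_{U,W\in\mathcal K}\xi(UW^T)$. Since $(U\pm W)/2\in\mathcal K$, polarization and Lemma A.2(ii) with $h=0$ give $\mathbb E\zeta\le C\tilde\psi/\sqrt n$. Work on $\mathcal E\cap\{\zeta\le c_1\delta\}$. By Markov's inequality its complement has probability at most $C\sigma\tilde\psi$, which is acceptable for the truncated loss.

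*The iterates stay near $\Pi$.* By (A9), the $d$ leading eigenvalues of $\hat H$ are at least $1/2$ and the others are at most $1/2$. Hence $2\hat H-\hat\Pi_0\in\mathcal F^d$. The initial basis $U_0$ therefore lies in $2\mathcal K$, and by (A1) and (A8),

$$-\langle A,\hat\Pi_0\rangle\le-2\langle A,\hat H\rangle\le Cc_1\delta.$$

By (A2), $d\{\bar\eta-\varphi(U_0)\}\le Cc_1\delta$.

In each step, $B^TB=I+n^{-2}(W-U)^T(W-U)\succeq I$, so $U_+$ remains in $2\mathcal K$. For every iterate, (A1) and (A3) give

$$\delta\|UU^T-\Pi\|_F^2\le Cd\{\bar\eta-\varphi(U)\}_++C\zeta.\tag{A12}$$

Since $\varphi$ increases along the iterates, $\|UU^T-\Pi\|_F^2\le Cc_1$ throughout.

*A feasible comparison point.* Let $W_*=V(U^TV)^{-1}$. For small $c_1$ we have $\|(U^TV)^{-1}\|_{op}\le2$, so $W_*$ is feasible in step 2. Moreover $\|W_*-U\|_F^2$ is the sum of the squared tangents of the principal angles, and is at most $Cc_1$. This gives $\langle\bar\Sigma_tU,W_*\rangle\ge d/(2M)$. Since $AV=V(V^TAV)$,

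$$\langle AU,W_*\rangle=\mathrm{Tr}\{(U^TV)(V^TAV)(U^TV)^{-1}\}=\langle A,\Pi\rangle=0.$$

If $\eta=\varphi(U)<\bar\eta$, then (A2) and the optimality of $W$ give

$$\langle S_\eta U,W\rangle\ge\frac d{2M}(\bar\eta-\eta)-4\zeta.\tag{A13}$$

*Termination.* For $Y\in4\mathcal K$ we have $0\le\mathrm{Tr}(Y^T\hat\Sigma_bY)\le\mathrm{Tr}(Y^T\hat\Sigma_tY)\le Cd$. This applies to $B$, $W-U$ and $U_+$. Also $\|(B^TB)^{-1}-I\|_{op}\le C/n^2$ and $\langle S_\eta U,U\rangle=0$. Expanding $U_+U_+^T=B(B^TB)^{-1}B^T$ yields

$$\langle S_\eta,U_+U_+^T\rangle\ge\frac2n\langle S_\eta U,W\rangle-\frac{Cd}{n^2}.$$

At the last iterate, the stopping rule bounds the left side by $Cd/n^2$. So $\langle S_\eta U,W\rangle\le Cd/n$, and (A13) gives $d(\bar\eta-\eta)_+\le C(\zeta+d/n)$. By (A12),

$$\|\tilde\Pi-\Pi\|_F^2\le C(\zeta+d/n)/\delta.$$

Taking expectations completes the proof. ∎
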